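\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[letterpaper,margin=1.25in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\FRC}{\textup{\textbf{[FRC]}}}
\newcommand{\heading}[1]{\vskip .3cm \noindent \textbf{#1}\hskip .4cm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Structure of Dominance between Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two partially informed mediators who send public signals to privately informed players on a finite state space. One dominates the other if, in every game, it can induce every equilibrium outcome that the other can induce. We characterize dominance for arbitrary partitions by local refinement and \emph{frequency consistency}, a linear system whose coefficients are monomials in the experiment being imitated. This condition is universal. For $k\ge3$, take any set of positive $k\times k$ experiments that is defined by finitely many weak polynomial inequalities with integer coefficients and is invariant under renaming signals. Up to a null set, these are exactly the positive $k\times k$ experiments of one mediator that another can replicate, in some single-player environment. Deciding dominance takes polynomial time when the imitated mediator has two information sets, is $\Pi_2^p$-complete for every fixed larger number, and is hard for the universal theory of the reals when that number is unrestricted.
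\end{abstract}

\noindent\emph{Journal of Economic Literature} classification numbers: C72, D82, D83.

\section{Introduction}

When is one sender better informed than another, if the audience has information of its own? With an uninformed audience, the answer is that its partition must be finer. With a privately informed audience, one public report can mean different things to different types, and a sender may be able to imitate a rival whose information it lacks. This paper determines when it can always do so.

We use the model of Lagziel and Lehrer (2025), in which the players and the mediator hold partitions of a finite state space. They show that a joint posterior with measurable support is implementable exactly when its likelihood ratios multiply to one along the mediator's cycles and loops. Outcomes, however, also depend on how often each posterior occurs. The resulting order on mediators was introduced by Lagziel, Lehrer, and Wang (2025), who characterize it when the players have one common knowledge component (CKC) and in further special cases. We treat arbitrary partitions.

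\heading{Ranking three projects: motivating example.}
The state is a ranking $(b,m,w)$ of projects $1,2,3$ from best to worst. An investor knows the middle project $m$. One analyst knows $b$ and another knows $w$. Suppose the first sends a report with likelihood $f(b)>0$. Because $f(b)f(m)f(w)$ is the same in all states, a report with likelihood proportional to $1/f(w)$ gives every type of investor the same belief. The analysts therefore implement the same full-support joint posteriors.

They nevertheless cannot imitate each other. Let the first analyst send $s$ with probability $b/4$, and $s'$ otherwise. Consider the likelihood ratios of $b=1$ to $b=2$, of $b=2$ to $b=3$, and of $b=3$ to $b=1$. Each is relevant to one type. They equal $(\frac12,\frac23,3)$ under $s$ and $(\frac32,2,\frac13)$ under $s'$. The three ratios conveyed by a report of the second analyst must multiply to one, and no mixed selection from these triples does. So a report that one type reads as $s$ is read as $s$ by all types. The total likelihood of such reports is then $\lambda/w=\lambda bm/6$ for some $\lambda$. It cannot equal $b/4$ for all three values of $m$. The second analyst can match the beliefs but not their frequencies.

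\heading{The characterization.}
In general, a report may be read as different signals in different CKCs. Each admissible pattern of readings comes with fixed relative frequencies across the CKCs, and the imitating mediator must combine patterns so that all frequencies are correct. We call the resulting linear system \emph{frequency consistency}. Let the imitated mediator have $k\ge2$ information sets. Theorem~\ref{th:main} states that it is dominated if and only if the other partition is finer within every CKC and the system is solvable for every positive $k\times k$ stochastic matrix.

Since the data are only partitions, one might expect this condition to reduce to a simple statement about loops. Our other results show that it does not. For $k\ge3$, any finite system of weak integer polynomial inequalities that is symmetric in the signals describes, up to a null set, the replicable $k\times k$ experiments of some single-player environment (Theorem~\ref{th:universal}). Dominance is decidable in polynomial time for $k=2$ and is $\Pi_2^p$-complete for each fixed $k\ge3$. For unrestricted $k$ it is decidable, and at least as hard as deciding that a system of polynomial equations has no real solution (Theorem~\ref{th:complexity}). Dominance can also fail although it holds on every simple loop separately (Proposition~\ref{pr:sampling}).

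\heading{Related literature.}
The closest work is Lagziel, Lehrer, and Wang (2025), where mediators are called oracles. They characterize dominance under deterministic signaling, dominance with a single CKC, and mutual dominance. For several CKCs they give necessary conditions and sufficient conditions in terms of loops, and these settle special cases such as two CKCs. The necessity of local refinement, the idea of balancing a loop, and the three-component obstruction behind our example come from their work. So does the use of belief-eliciting games together with experiments whose likelihood ratios identify the signal. To our knowledge, no criterion or decision procedure was available in the general case.

Other extensions of Blackwell (1951) to games, such as Gossner (2000) and Bergemann and Morris (2016), compare fixed information structures. Here the objects compared are senders in the sense of Kamenica and Gentzkow (2011). Theorem~\ref{th:universal} is a universality result in the spirit of Mn\"ev (1988) and Datta (2003). Its proof borrows the random permutation of a graph coloring from the zero-knowledge protocol of Goldreich, Micali, and Wigderson (1991).

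\heading{The structure of the paper.}
Section~\ref{se:prelim} sets up the model, and Section~\ref{se:main} gives the characterization. Section~\ref{se:universal} presents universality. Section~\ref{se:applications} treats persuasion, simpler tests, and complexity. Longer proofs are in the appendix.

\section{Preliminaries}\label{se:prelim}

An \emph{environment} consists of a finite state space $\Omega$, a strictly positive prior $\mu$, partitions $\mathcal P_i$ for finitely many players, and partitions $F_1,F_2$ for two mediators. The set $\CC$ of CKCs is the finest common coarsening of the $\mathcal P_i$ (Aumann, 1976). We denote cells of $F_1$ by $x$ and cells of $F_2$ by $y$, and put $k=|F_2|$. A mediator with one cell is always dominated, so we assume $k\ge2$.

An \emph{$F$-experiment} assigns to each cell of $F$ a distribution over a finite set of public signals. Throughout, $\sigma$ is an $F_1$-experiment and $\tau$ is an $F_2$-experiment. Let $S=\{1,\dots,k\}$, and let $\T_k$ be the set of $F_2$-experiments with signal set $S$ and all entries $\tau(s\mid y)$ positive.

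Call $\tau\in\T_k$ \emph{generic} if it is an invertible matrix and $\prod_{s,y}\tau(s\mid y)^{n_{s,y}}\ne1$ for every nonzero integer array $(n_{s,y})$. No such product is identically one on $\T_k$, as one sees by sending a single entry to zero. Hence almost every $\tau$ is generic.

\subsection{Dominance and replication}

A \emph{game} specifies finite action sets, with product $A$, and payoffs on $\Omega\times A$. The players act after observing their own cells and the public signal. A mediator $F$ \emph{can induce} a distribution on $\Omega\times A$ if that distribution is a Bayesian Nash equilibrium outcome under some $F$-experiment.

\begin{definition}
$F_1$ \emph{dominates} $F_2$ if, in every game, $F_1$ can induce every outcome that $F_2$ can induce. An experiment $\sigma$ \emph{replicates} $\tau$ if, conditional on each $C\in\CC$, the posterior $\mu(\cdot\mid C,\text{signal})$ has the same distribution under both. In that case $\tau$ is \emph{replicable}.\footnote{Lagziel, Lehrer, and Wang (2025) ask that the whole set of equilibrium outcomes of $\tau$ be matched. By Theorem~\ref{th:main}, this is equivalent to our definition when the sets are compared up to public randomization, that is, through their convex hulls. With one player, as in all our counterexamples and lower bounds, the sets are convex and the definitions coincide.}
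\end{definition}

We will verify replication as follows. Suppose each signal $t$ of $\sigma$ comes with signals $c_t(C)$ of $\tau$ and numbers $r_t(C)\ge0$ such that
\begin{equation}\label{eq:normal}
\sigma(t\mid F_1(\omega))=r_t(C)\,\tau(c_t(C)\mid F_2(\omega)),
\qquad \sum_{t:\,c_t(C)=s}r_t(C)=1
\end{equation}
for all $C\in\CC$, $\omega\in C$, and $s$. Within $C$, observing $t$ then amounts to observing the signal of $\tau$ together with uninformative noise. Thus $\sigma$ replicates $\tau$.

\subsection{Loops and balanced readings}

We say that $F_1$ \emph{locally refines} $F_2$ if any two states that share a CKC and an $F_1$-cell also share an $F_2$-cell. The notions below are used only under this condition.

An \emph{$F_1$-loop} is a cyclic sequence of pairs $((\omega_i,\bar\omega_i))_{i=1}^m$ such that each pair lies in a CKC $C_i$, successive CKCs differ, and $\bar\omega_i\in F_1(\omega_{i+1})$. It is \emph{simple} if the cells $F_1(\omega_i)$ are distinct. Let $e_y$ denote the unit vectors of $\mathbb Z^{F_2}$.

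\begin{definition}
A set $B\subseteq\CC$ is \emph{balanced} if every $F_1$-loop satisfies
\[
\sum_{i:\,C_i\in B}\bigl(e_{F_2(\omega_i)}-e_{F_2(\bar\omega_i)}\bigr)=0.
\]
A \emph{reading} is a map $c:\CC\to S$. It is \emph{balanced} if every set $c^{-1}(s)$ is balanced.
\end{definition}

Join two $F_1$-cells when they meet a common CKC, and fix a \emph{root} in each connected component of this graph. By local refinement, successive steps of a closed walk that use the same CKC can be merged without changing the sum above. Hence $B$ is balanced exactly when it has a \emph{potential}: a map $v_B:F_1\to\mathbb Z^{F_2}$ that vanishes at the roots and satisfies
\begin{equation}\label{eq:potential}
v_B(F_1(\omega))-v_B(F_1(\omega'))=\mathbf 1_{\{C\in B\}}\bigl(e_{F_2(\omega)}-e_{F_2(\omega')}\bigr)
\end{equation}
for all $C\in\CC$ and $\omega,\omega'\in C$. The potential is unique. A spanning forest computes it, or shows that it does not exist, in polynomial time.

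\section{Consistency condition and main result}\label{se:main}

\subsection{Frequency consistency}

For $\tau\in\T_k$ and a balanced reading $c$, define
\[
g_c(x)=\prod_{s\in S}\prod_{y\in F_2}\tau(s\mid y)^{v_{c^{-1}(s)}(x)_y},
\qquad
m_c(C)=\frac{g_c(F_1(\omega))}{\tau(c(C)\mid F_2(\omega))}\quad(\omega\in C).
\]
By Eq.~\eqref{eq:potential}, $m_c(C)$ does not depend on the choice of $\omega\in C$. It is a monomial in the entries of $\tau$, possibly with negative exponents. A report with likelihood $\lambda g_c$ induces in $C$ the same posterior as the signal $c(C)$, and occurs there $\lambda m_c(C)$ times as often.

\begin{definition}
An experiment $\tau\in\T_k$ satisfies \emph{frequency consistency} \FRC\ if there are numbers $\lambda_c\ge0$, indexed by the balanced readings, such that
\begin{equation}\label{eq:frc}
\sum_{c:\,c(C)=s}\lambda_c\,m_c(C)=1\qquad\text{for all }C\in\CC,\ s\in S.
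\end{equation}
\end{definition}

In the introductory example, only the constant readings are balanced. For the reading $c\equiv s$, the number $m_c(C)$ is proportional to $\tau(s\mid m)$, where $m$ is the middle project in $C$. So \FRC\ holds only for uninformative experiments.

\begin{proposition}\label{pr:single}
Suppose $F_1$ locally refines $F_2$, and let $\tau\in\T_k$.
\begin{enumerate}[(i)]
\item If $\tau$ satisfies \FRC, then $\sigma(c\mid x)=\lambda_cg_c(x)$ is an experiment that replicates $\tau$.
\item If $\tau$ is generic and replicable, then it satisfies \FRC.
\item The experiments satisfying \FRC\ form a relatively closed subset of $\T_k$.
\end{enumerate}
\end{proposition}

\subsection{Main characterization}

\begin{theorem}[Dominance between mediators]\label{th:main}
In every environment, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $F_1$ dominates $F_2$.
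\item Every $F_2$-experiment is replicable.
\item $F_1$ locally refines $F_2$, and every $\tau\in\T_k$ satisfies \FRC.
\end{enumerate}
\end{theorem}

(The proofs are in Sections~\ref{ap:single} and~\ref{ap:main}.) Dominance is therefore independent of the prior, and it depends on the players' partitions only through their CKCs. In particular, the single-player results below extend to any number of players, by giving all of them the same partition.

\section{Universality of the replicable set}\label{se:universal}

Condition (iii) ranges over a continuum of matrices. The next theorem shows that the set on which \FRC\ holds can be very general, even when $F_2$ has three cells.

\begin{theorem}[Universality]\label{th:universal}
Let $k\ge3$. Let $K\subseteq\T_k$ be defined by finitely many inequalities $p_j(\tau)\ge0$, where the $p_j$ are polynomials with integer coefficients, and suppose $K$ is invariant under permutations of the signals. There is a single-player environment with $|F_2|=k$ in which every $\tau\in K$ is replicable and no generic $\tau\in\T_k\setminus K$ is replicable.
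\end{theorem}

(The proof is in Section~\ref{ap:universal}.) For example, let $K=\{\tau:4(\det\tau)^2\ge1\}$. Then $F_1$ replicates all experiments in $\T_k$ that are close to full revelation, and almost none that are close to being uninformative. Alternatively, let $K$ be the complement of a small rational ball and its images under permutations of the signals. Then dominance fails, yet every experiment in $\T_k$ outside these balls is replicable.

In the environments that we construct, $\CC$ is balanced. The constant readings then show that every full-support joint posterior of $F_2$ is implementable by $F_1$. The restrictions arise only when these posteriors must be assembled into an experiment.

The proof passes through a question about couplings.

\begin{definition}
A \emph{sampling problem} over a set $Y$ of $k$ labels consists of:
\begin{enumerate}[(i)]
\item a finite nonempty set $J$ of \emph{samples}, each with a label $y_j\in Y$;
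\item a family of subsets of $J$, called \emph{groups}, that covers $J$;
\item a list of \emph{tests}, each a pair $e=\{i,j\}$ of distinct samples in a common group;
\item a Boolean circuit $\Phi(a,b)$, with one bit $a_e$ per test and auxiliary bits $b$.
\end{enumerate}
An assignment of values $(s_j)_{j\in J}$ is \emph{accepted} if there are $a,b$ such that $\Phi(a,b)=1$ and $s_i=s_j$ whenever $a_{\{i,j\}}=1$. Identifying $Y$ with $F_2$, we say that $\tau\in\T_k$ \emph{passes} if there is a distribution over accepted assignments in $S^J$ under which, within each group, the $s_j$ are independent with laws $\tau(\cdot\mid y_j)$.
\end{definition}

\begin{proposition}\label{pr:embed}
For every sampling problem with $k\ge3$, there is a single-player environment with $|F_2|=k$ such that:
\begin{enumerate}[(i)]
\item $F_1$ locally refines $F_2$, and $\CC$ is balanced;
\item every $\tau$ that passes is replicable, and every generic replicable $\tau$ passes;
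\item $F_1$ dominates $F_2$ if and only if every $\tau\in\T_k$ passes.
\end{enumerate}
If the group sizes are bounded by a constant, the environment can be constructed in time polynomial in $k$ and the size of the problem.
\end{proposition}

(The proof is in Section~\ref{ap:embed}.) The construction has three ingredients. A product structure on $F_1$-cells forces several readings to be independent samples. An additional loop forces one list of readings to be a rearrangement of another. Such rearrangement constraints encode $\Phi$ as a graph coloring, and permuting the colors at random keeps every local distribution correct.

\section{Extensions and applications}\label{se:applications}

\subsection{The value of information to a persuader}

Give the mediator a payoff function on $\Omega\times A$, and let it select its preferred equilibrium.

\begin{corollary}
$F_1$ yields at least the optimal payoff of $F_2$, for every game and every payoff function of the mediator, if and only if condition (iii) of Theorem~\ref{th:main} holds.
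\end{corollary}

\begin{proof}
Fix a game. Let $O$ be the set of its equilibrium outcomes, without further signals, under all priors $\nu$ for which $\nu/\mu$ is $F$-measurable. This set is compact. The outcomes that $F$ can induce are the elements of $\operatorname{conv}O$ with marginal $\mu$, so they form a compact convex set. By separation, inclusion of two such sets is equivalent to the comparison of all linear objectives.
\end{proof}

\subsection{Independent sampling and loop-by-loop tests}

The simplest way to imitate an experiment is to run it several times on suitably chosen inputs. A \emph{sampling representation} is a list of maps $\pi_1,\dots,\pi_r:F_1\to F_2$ with the following property. On each CKC that meets several $F_2$-cells, one map satisfies $\pi_j(F_1(\omega))=F_2(\omega)$ and the others are constant. On every other CKC, all the maps are constant.

\begin{proposition}\label{pr:sampling}
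\begin{enumerate}[(i)]
\item A sampling representation implies dominance. For $k=2$, both are equivalent to local refinement together with balancedness of $\CC$.
\item There is a single-player environment with $k=3$ in which dominance holds and no sampling representation exists.
\item There is a single-player environment with local refinement in which dominance fails, although the restriction to the states of any simple $F_1$-loop has a sampling representation.
\end{enumerate}
\end{proposition}

(The proof is in Section~\ref{ap:sampling}.)

\subsection{The complexity of comparing mediators}

The input is now an explicit list of the partitions. The class $\Pi_2^p$ has as a complete problem the truth of Boolean sentences $\forall a\,\exists b\,\varphi(a,b)$ (Stockmeyer, 1976). The class $\forall\R$ has as a complete problem the nonexistence of a real solution to a system of integer polynomial equations.

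\begin{theorem}\label{th:complexity}
Deciding whether $F_1$ dominates $F_2$ is:
\begin{enumerate}[(i)]
\item possible in polynomial time when $|F_2|=2$;
\item $\Pi_2^p$-complete when $|F_2|=k$, for every fixed $k\ge3$;
\item $\forall\R$-hard and in \textup{PSPACE} when $|F_2|$ is unrestricted.
\end{enumerate}
Both lower bounds hold with a single player.
\end{theorem}

(The proof is in Section~\ref{ap:complexity}.) In Blackwell's theory, a garbling certifies dominance and a decision problem certifies its failure. By part (ii), unless $\mathrm{NP}=\mathrm{coNP}$, neither answer for mediators admits certificates that are always short and efficiently checkable.

\section{Conclusion}

Loops determine which beliefs one mediator can borrow from another, and frequency consistency determines whether these beliefs can be delivered with the right probabilities. Together with local refinement, it characterizes dominance in all finite environments. The comparison is elementary when the imitated mediator has two cells. From three cells on, replicability can encode arbitrary integer polynomial inequalities that are symmetric in the signals. For an unrestricted number of cells, the exact complexity within the bounds of Theorem~\ref{th:complexity} remains open.

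\appendix
\section{Proofs}

\subsection{The proof of Proposition~\ref{pr:single}}\label{ap:single}

\heading{Part (i).}
Eq.~\eqref{eq:normal} holds with $r_c(C)=\lambda_cm_c(C)$. Summing it over $c$ gives $\sum_c\sigma(c\mid x)=1$ for every $x$.

\heading{Part (ii).}
Let $\sigma$ replicate a generic $\tau$. Suppose first that the graph on $F_1$-cells is connected, with root $x^0$. Every posterior of $\tau$ on a CKC has full support. So a signal of $\sigma$ that is possible at one state is possible throughout its CKC and, by connectedness, everywhere. Discard the impossible signals.

If $C$ meets several $F_2$-cells, genericity implies that distinct signals of $\tau$ induce distinct posteriors on $C$. Let $c_t(C)$ be the signal whose posterior equals that of $t$. If $C$ lies in one cell $y$, then $\sigma$ is uninformative on $C$. In this case append to the signal an independent draw from $\tau(\cdot\mid y)$, and let $c_t(C)$ be that draw. Equality of posteriors gives the first equation in \eqref{eq:normal}, and equality of their probabilities gives the second.

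Fix $t$. Its likelihood ratios telescope along every $F_1$-loop, so
\[
\prod_{i}\frac{\tau(c_t(C_i)\mid F_2(\omega_i))}{\tau(c_t(C_i)\mid F_2(\bar\omega_i))}=1.
\]
By genericity, the exponent of every entry of $\tau$ is zero. This says that $c_t$ is balanced. The functions $\sigma(t\mid\cdot)$ and $g_{c_t}$ have the same ratios in every CKC, so $\sigma(t\mid x)=\sigma(t\mid x^0)g_{c_t}(x)$. Hence $\lambda_c=\sum_{t:\,c_t=c}\sigma(t\mid x^0)$ solves Eq.~\eqref{eq:frc}.

With several connected components, this argument gives a probability distribution over the balanced readings of each component. The product of these distributions solves Eq.~\eqref{eq:frc}.

\heading{Part (iii).}
Evaluating part (i) at a root shows that every solution $\lambda$ is a probability vector. The coefficients of Eq.~\eqref{eq:frc} are continuous on $\T_k$, so the claim follows by compactness. \qed

\subsection{The proof of Theorem~\ref{th:main}}\label{ap:main}

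\heading{(i) implies (iii).}
Fix $\tau\in\T_k$. We first show that it is replicable. For a cell $P$ of a player, let $p_{s,P}$ be the posterior on $P$ after $s$. Consider the game in which each player announces a signal $s$ and, at a state $\omega$ in her cell $P$, receives $-\|\delta_\omega-p_{s,P}\|_2^2$. She may also place one bet $(\omega',\varepsilon)\in\Omega\times\{-1,1\}$, which adds
\[
\eta\varepsilon\bigl(\mathbf 1_{\{\omega=\omega'\}}-p_{s,P}(\omega')\bigr).
\]
Choose $\eta>0$ below every nonzero distance $d=\|p_{s,P}-p_{s',P}\|_2$. A player who observes $s$ and announces $s'$ gains at most $-d^2+\eta d\le0$. So announcing the true signal without betting is an equilibrium under $\tau$.

Let an equilibrium under $\sigma$ have the same outcome. Almost surely, all players then make the same announcement and do not bet. Fix $C$, $t$, and $s$. Let $D$ be the set of states in $C$ at which $t$ is possible and is followed by the announcement $s$ with positive probability. At $\omega\in D$, declining all bets is optimal for player $i$, so her belief is $p_{s,\mathcal P_i(\omega)}$. This belief has full support on $\mathcal P_i(\omega)$. Hence $t$ is possible at every state of that cell. At each such state she announces $s$ with positive probability, and therefore so do the others. It follows that $D=\emptyset$ or $D=C$.

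If $D=C$, then $t$ and $s$ have the same likelihood ratios in every player's cell in $C$, and hence on all of $C$. Thus the posterior on $C$ under $\sigma$ is almost surely the $\tau$-posterior of the announced signal. Since the outcomes coincide, $\sigma$ replicates $\tau$.

Now take $\tau$ generic. If $\omega,\omega'$ share a CKC and an $F_1$-cell, then $\sigma$ preserves their prior odds, and so does $\tau$. Genericity gives $F_2(\omega)=F_2(\omega')$, which is local refinement. Parts (ii) and (iii) of Proposition~\ref{pr:single} now give \FRC\ on all of $\T_k$.

\heading{(iii) implies (ii).}
An experiment with at most $k$ signals is a limit of elements of $\T_k$. Each of these has a solution of Eq.~\eqref{eq:normal} whose signals are the balanced readings and in which all numbers lie in $[0,1]$. A convergent subsequence gives a solution for the limit.

For a general $\tau$, discard the impossible signals and consider the polytope of vectors $a\ge0$ with $\sum_sa_s\tau(s\mid y)=1$ for all $y$. Each vertex has at most $k$ positive coordinates, so it defines a replicable experiment $a_s\tau(s\mid y)$. Write the all-ones vector as a convex combination of vertices. The corresponding public lottery over the replicating experiments replicates $\tau$.

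\heading{(ii) implies (i).}
Given $C$ and the public signal, the players face the game whose prior is the posterior on $C$. Let $\sigma$ replicate $\tau$, and fix an equilibrium under $\tau$. For every $C$ and every posterior $\nu$ that arises on $C$, append to $\sigma$ an independent public draw from the distribution of the signal of $\tau$ conditional on $(C,\nu)$. The players consult the relevant draw and play as in the given equilibrium. This is an equilibrium with the same outcome. \qed

\subsection{The proof of Proposition~\ref{pr:embed}}\label{ap:embed}

Fix two distinct labels $z,z'\in Y$. For each test, fix a group containing it.

\heading{Part 1: Rearrangement constraints.}
Apply to $\Phi$ the standard polynomial-time reduction from satisfiability to $3$-coloring (Garey, Johnson, and Stockmeyer, 1976). It gives a graph $H$ without isolated vertices, with a vertex $\bar u$ representing ``true'' and a vertex $u_e$ for each test. The vectors $(\mathbf 1_{\{\chi(u_e)=\chi(\bar u)\}})_e$ obtained from proper $3$-colorings $\chi$ are exactly the vectors $a$ with $\Phi(a,b)=1$ for some $b$. Hence $(s_j)_{j\in J}$ is accepted if and only if $H$ has a proper $3$-coloring with
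\begin{equation}\label{eq:color}
\chi(u_e)\ne\chi(\bar u)\quad\text{for every test }e=\{i,j\}\text{ with }s_i\ne s_j.
\end{equation}

The \emph{base variables} are the samples and three \emph{dummies} $D=\{d_1,d_2,d_3\}$. All other variables, including the vertices of $H$, are \emph{auxiliary}. A \emph{constraint} is a pair $(U,A)$ of a set of auxiliary variables and an equally large set of base variables. It requires that $U$ and $A$ carry the same multiset of values. We write $[u_1,\dots,u_r\mid A]$ for the constraint in which $U$ consists of $u_1,\dots,u_r$ and $|A|-r$ \emph{fillers} that appear nowhere else. Each $u_i$ must then take a value present in $A$, and a value that occurs once in $A$ can be taken by at most one $u_i$.

For each edge $\{u,\tilde u\}$ of $H$, impose $[u,\tilde u\mid D]$. For each test $e=\{i,j\}$ and each $(\alpha,\beta)\in\{1,2,3\}^2$, introduce a variable $h$ and impose $[h\mid i,j]$. In addition, for each of the two \emph{sides} $(u,\ell)=(u_e,i)$ and $(u,\ell)=(\bar u,j)$, introduce new variables $u',u''$ and impose
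\begin{equation}\label{eq:chain}
\begin{gathered}
{}[u'\mid d_\alpha,d_\beta],\qquad [u,u'\mid D],\\
{}[u''\mid d_\beta,\ell],\qquad [u',u''\mid D\cup\{\ell\}],\qquad [u'',h\mid d_\beta,i,j].
\end{gathered}
\end{equation}
When $\alpha=\beta$, take $u'$ to be $u$ itself and omit the first two constraints. Let $W$ be the set of all variables.

\begin{lemma}\label{le:sound}
If values $(s_w)_{w\in W}$, taken from any set, satisfy the constraints and the dummies have distinct values, then $(s_j)_{j\in J}$ is accepted.
\end{lemma}

\begin{proof}
The edge constraints define a proper coloring by $s_u=s_{d_{\chi(u)}}$. Suppose Eq.~\eqref{eq:color} fails at $e=\{i,j\}$, with common color $\alpha$. Choose $\beta$ with $s_{d_\beta}\notin\{s_i,s_j\}$, and consider either side $(u,\ell)$ for this $(\alpha,\beta)$. The first two constraints in \eqref{eq:chain} give $s_{u'}=s_{d_\beta}$, and this also holds when $\alpha=\beta$. This value occurs once in $D\cup\{\ell\}$, so the next two give $s_{u''}=s_\ell$. The value $s_\ell$ occurs once in $\{d_\beta,i,j\}$, so the last gives $s_h\ne s_\ell$. The two sides together contradict $[h\mid i,j]$.
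\end{proof}

\begin{lemma}\label{le:complete}
Let $s_J$ be a random accepted assignment. Let the dummies be independent draws from $\tau(\cdot\mid z)$, independent of $s_J$. The auxiliary values can be chosen at random so that:
\begin{enumerate}[(a)]
\item in each constraint $(U,A)$, the values on $U$ are copied from $A$ by a random bijection that is independent of the vector of all base values;
\item for each vertex $u$ of $H$, the value $s_u$ has law $\tau(\cdot\mid z)$ and is independent of $s_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $s_J$, choose a proper coloring that satisfies Eq.~\eqref{eq:color}. Compose it with an independent uniform permutation of the colors to obtain $\chi$. Let each vertex $u$ copy $d_{\chi(u)}$. This gives (b), because the dummies are independent of $(s_J,\chi)$. Conditional on the base values, each vertex has a uniform color and each edge has a uniform pair of distinct colors.

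Fix $e=\{i,j\}$ and $(\alpha,\beta)$. Call a side $(u,\ell)$ \emph{active} if $\chi(u)=\alpha$. On an active side, $u'$ copies $d_\beta$ and $u''$ copies $\ell$. On an inactive side, $u''$ copies $d_\beta$ and, if $\alpha\ne\beta$, $u'$ copies $d_\alpha$. Let $h$ copy $j$ if $\chi(u_e)=\alpha$, and $i$ otherwise. Leave aside the last constraint of the side $(\bar u,j)$. In each remaining constraint, the listed variables copy distinct members of $A$, determined by the color of a single vertex.

For the exceptional constraint, put $\gamma=\chi(u_e)$ if $s_i\ne s_j$. If $s_i=s_j$, draw $\gamma$ uniformly from the two colors other than $\chi(\bar u)$. In this constraint only, regard $h$ as copying $j$ if $\gamma=\alpha$, and $i$ otherwise. This does not change the value of $h$. If the side is active, then $\gamma\ne\alpha$, so $(u'',h)$ copies $(j,i)$. Otherwise $u''$ copies $d_\beta$. The sources are thus distinct, and they are determined by $(\gamma,\chi(\bar u))$. Conditional on the base values, this is a uniform pair of distinct colors.

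Finally, in every constraint let the fillers copy the unused members of $A$ in a fixed order. This gives (a).
\end{proof}

\heading{Part 2: The environment.}
A \emph{point} is an element $x\in Y^W$. For $I\subseteq W$, the \emph{cube} $Q(x,I)$ is the set of points that agree with $x$ outside $I$. A \emph{line in direction $w$} is a set $Q(x,\{w\})$. Let $x^0$ assign $y_j$ to each sample $j$, and $z$ to every other variable. For a group $G$, obtain $x^G$ from $x^0$ by changing the coordinates in $G$ to $z$. The \emph{location} of an edge constraint is $x^0$. The location of a constraint belonging to a test is $x^G$, where $G$ is the group of that test. We use the following cubes:
\begin{enumerate}[(1)]
\item $Q(x^0,G\cup D)$, for every group $G$;
\item $Q(x,U)$, for every constraint $(U,A)$ with location $x$;
\item $Q(x^0,G\cup\{u\})$, for every test $e$ with group $G$ and each $u\in\{u_e,\bar u\}$.
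\end{enumerate}

The $F_1$-cells are indexed by the points of these cubes, and the $F_2$-cells by $Y$. Every line contained in one of the cubes gives a cell of the player, with one state for each point $x$ of the line. This state lies in the $F_1$-cell $x$ and in the $F_2$-cell $x(w)$, where $w$ is the direction of the line.

Every constraint $(U,A)$, with location $x$, gives one more cell of the player, called a \emph{link}. Obtain $x[U]$ and $x[A]$ from $x$ by changing the coordinates in $U$, respectively $A$, from $z$ to $z'$. Both points lie in listed cubes. The link has two states. They lie in the $F_1$-cells $x[U]$ and $x[A]$, and both lie in the $F_2$-cell $z$.

Take the uniform prior. Local refinement holds because distinct states of a CKC lie in distinct $F_1$-cells. Every point is connected to $x^0$ by lines, and we take $x^0$ as the root. If the groups have at most $g$ members, then every cube has at most $k^{g+3}$ points. This gives the bound on the running time.

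\begin{lemma}\label{le:balanced}
A set $B\subseteq\CC$ is balanced if and only if its lines are exactly the lines with directions in some $W_B\subseteq W$, where $|U\cap W_B|=|A\cap W_B|$ for every constraint. In that case,
\begin{equation}\label{eq:vb}
v_B(x)=\sum_{w\in W_B}\bigl(e_{x(w)}-e_{x^0(w)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be balanced. Consider two lines of one cube in direction $w$ that differ only in a coordinate $w'$, where they have labels $y$ and $y'$. Choose a third label $y''$. The rectangle with $x(w)\in\{y,y''\}$ and $x(w')\in\{y,y'\}$ is a loop. The vectors $e_{y''}-e_y$ and $e_{y'}-e_y$ are linearly independent, so $B$ contains both lines or neither. Thus $B$ treats all parallel lines of a cube alike.

If $w$ is not a vertex of $H$, then all cubes having direction $w$ are listed with the same point, so they share a line in that direction. If $w$ is a vertex of $H$, they are listed with $x^0$ or with some $x^G$, and a cube of type (3) contains the lines in direction $w$ through both of these points. So $B$ treats all lines in direction $w$ alike.

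For any set with this property, Eq.~\eqref{eq:vb} is the unique function that vanishes at $x^0$ and satisfies Eq.~\eqref{eq:potential} on lines. On a link, Eq.~\eqref{eq:potential} reads $v_B(x[U])=v_B(x[A])$, whether or not the link belongs to $B$. This is the equality $|U\cap W_B|=|A\cap W_B|$.
\end{proof}

Taking $W_B=W$ completes the proof of (i).

\heading{Part 3: An experiment that passes is replicable.}
Apply Lemma~\ref{le:complete} to a distribution witnessing that $\tau$ passes, and let $\nu$ be the resulting law on $S^W$. With $S^W$ as the signal set, define
\[
\sigma(s\mid x)=\nu(s)\prod_{w\in W}\frac{\tau(s_w\mid x(w))}{\tau(s_w\mid x^0(w))}.
\]
We claim that, at every point $x$ of a listed cube with direction set $I$, the marginal of $\sigma(\cdot\mid x)$ on $S^I$ is $\bigotimes_{w\in I}\tau(\cdot\mid x(w))$. By the form of $\sigma$, it suffices to check one point of each cube.

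For types (1) and (3), check $x^0$, using the choice of $\nu$ and Lemma~\ref{le:complete}(b). For type (2), check the location $x$ of the constraint. There, $\sigma(\cdot\mid x)$ is $\nu$ reweighted by a function of the base values, so the bijection in Lemma~\ref{le:complete}(a) remains independent of them. By the claim for type (1), the values on $A$ are independent draws from $\tau(\cdot\mid z)$. Hence so are the values on $U$.

The claim shows that $\sigma$ is an experiment. Along a line in direction $w$, the ratio $\sigma(s\mid x)/\tau(s_w\mid x(w))$ is constant, and $s_w$ has law $\tau(\cdot\mid x(w))$. Thus Eq.~\eqref{eq:normal} holds on that line, with $s$ read as $s_w$. On a link, the constraint gives $\sigma(\cdot\mid x[U])=\sigma(\cdot\mid x[A])$, so both $\sigma$ and $\tau$ are uninformative there. Therefore $\sigma$ replicates $\tau$.

\heading{Part 4: A generic replicable experiment passes.}
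By Proposition~\ref{pr:single}, Eq.~\eqref{eq:frc} has a solution $\lambda$, and $\sum_c\lambda_cg_c(x)=1$ for all $x$. By Lemma~\ref{le:balanced}, each balanced reading $c$ assigns one value $s_w$ to all lines in direction $w$. These values satisfy the constraints, and
\[
g_c(x)=\prod_{w\in W}\frac{\tau(s_w\mid x(w))}{\tau(s_w\mid x^0(w))}.
\]
Let $\nu$ be the law of the values under $\lambda$, and let $\nu_I$ be its marginal on $I=G\cup D$. Then
\[
\sum_{s\in S^I}\frac{\nu_I(s)}{\prod_{w\in I}\tau(s_w\mid x^0(w))}\ \prod_{w\in I}\tau(s_w\mid x(w))=1
\qquad\text{for all }x\in Q(x^0,I).
\]
View this as a linear system for the displayed fractions. Its matrix is a Kronecker power of $\tau$, which is invertible, and the all-ones vector solves it. So every fraction equals one, and the values on $G\cup D$ are independent with the prescribed laws.

Condition $\nu$ on the event $(s_{d_1},s_{d_2},s_{d_3})=(1,2,3)$, which has positive probability. Every group keeps its law, and by Lemma~\ref{le:sound} the assignment is accepted. Hence $\tau$ passes, which proves (ii).

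For (iii), suppose every $\tau$ passes. Then \FRC\ holds on $\T_k$ by (ii) and Proposition~\ref{pr:single}, and Theorem~\ref{th:main} gives dominance. Conversely, dominance implies that every generic $\tau$ passes. The set of experiments that pass is closed in $\T_k$ by compactness, so it is all of $\T_k$. \qed

\subsection{The proof of Theorem~\ref{th:universal}}\label{ap:universal}

A \emph{moment problem} consists of labels $y_1,\dots,y_g$, a Boolean circuit $\Psi(b)$, and circuits that compute integer-valued functions $Z_1,\dots,Z_r$ of $(\xi,b)$, where $\xi\in S^g$ and $b$ is a bit string. We say that $\tau$ \emph{solves} it if there is a joint law of $(\xi,b)$ under which the $\xi_i$ are independent with laws $\tau(\cdot\mid y_i)$, $\Psi(b)=1$ almost surely, and $\E Z_j\ge0$ for all $j$. For a permutation $\pi$ of $S$, write $\tau^\pi(s\mid y)=\tau(\pi(s)\mid y)$.

\begin{lemma}\label{le:moment}
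Fix $k\ge3$. From a moment problem one can construct, in polynomial time, a sampling problem with groups of size at most $g+k+2$ that $\tau\in\T_k$ passes if and only if every $\tau^\pi$ solves the moment problem.
\end{lemma}

\begin{proof}
Use the output lengths of the circuits to choose $R\ge1$ with $|Z_j|\le2^R$. Take $g$ \emph{core} samples with labels $y_1,\dots,y_g$. Add $k$ \emph{names}, two \emph{gates}, and two \emph{counters} for each $j\le r$ and $0\le i\le R$, all with a fixed label $z$. One group consists of the names, the core, and the gates. Each counter forms a further group with the names.

When the names have distinct values, they exhaust $S$. Every other sample then has an \emph{index}, the position of the name that it equals. Let $\xi$ be the vector of indices of the core. Let $O$ be the event that the first gate has index $1$ and the second does not. Let $V_{ji},V'_{ji}$ indicate that the respective counters have index $1$. Accept if two names coincide, or if some $b$ satisfies $\Psi(b)=1$ and
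\begin{equation}\label{eq:counter}
\mathbf 1_O\,Z_j(\xi,b)\ \ge\ \sum_{i=0}^R2^i(V_{ji}-V'_{ji})\qquad\text{for all }j.
\end{equation}
This rule has the required form, since auxiliary bits can specify the indices and tests can confirm them.

When two names coincide, the remaining samples can be drawn independently. It therefore suffices to work conditionally on the names being $(\pi(1),\dots,\pi(k))$, for each $\pi$. The indices in each group must then be independent draws from $\tau^\pi$. Put $\theta=\tau^\pi(1\mid z)$, so that $\Pr(O)=\theta(1-\theta)>0$.

Suppose $\tau$ passes, and select $b$ as a function of the accepted assignment. The right side of Eq.~\eqref{eq:counter} has mean zero, and $\xi$ is independent of $O$. So the law of $(\xi,b)$ conditional on $O$ solves the moment problem for $\tau^\pi$.

Conversely, start with a solution for $\tau^\pi$ and draw the gates independently. Fix $j$. By replacing positive values with zero with a suitable probability, obtain an integer variable $X_0\le\mathbf 1_OZ_j$ that has mean zero, vanishes outside $O$, and satisfies $|X_0|\le2^R$. For $i<R$, let $\Delta_i=0$ if $X_i$ is even, let $\Delta_i$ be a fresh fair sign if $X_i$ is odd, and put $X_{i+1}=(X_i-\Delta_i)/2$. Then $|X_i|\le2^{R-i}$ and $\E X_i=0$. With $\Delta_R=X_R$, we have $X_0=\sum_{i=0}^R2^i\Delta_i$. Each $\Delta_i$ takes values in $\{-1,0,1\}$, has mean zero, and vanishes outside $O$.

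Let $\delta=\Pr(\Delta_i=1)$, so that $\delta\le\theta(1-\theta)/2$. Set $(V_{ji},V'_{ji})=(1,0)$ if $\Delta_i=1$, and $(0,1)$ if $\Delta_i=-1$. If $\Delta_i=0$, set both to $1$ with probability $(\theta-\delta)/(1-2\delta)\in[0,1]$, and both to $0$ otherwise. Each indicator has mean $\theta$, so it can be completed to an index with law $\tau^\pi(\cdot\mid z)$. Eq.~\eqref{eq:counter} holds, and hence $\tau$ passes.
\end{proof}

To prove the theorem, let $d$ bound the degrees of the $p_j$, and take $d$ core samples of each label. Every monomial of degree at most $d$ in the entries of $\tau$ is the probability that certain core samples take specified values. Hence $p_j(\tau)=\E Z_j(\xi)$ for an integer-valued function $Z_j$. With no restriction on $b$, the experiments that solve this moment problem form the set $K$. Since $K$ is invariant under permutations, Lemma~\ref{le:moment} gives a sampling problem passed exactly by $K$. Apply Proposition~\ref{pr:embed}. \qed

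\subsection{The proof of Proposition~\ref{pr:sampling}}\label{ap:sampling}

\heading{Part (i).}
The experiment $\sigma(\cdot\mid x)=\bigotimes_j\tau(\cdot\mid\pi_j(x))$ replicates $\tau$. Dominance implies local refinement and the existence of a balanced reading. Summing over the classes of that reading shows that $\CC$ is balanced.

Finally, assume these two conditions, with $F_2=\{y,y'\}$. For each value $n$ taken by $v_\CC(\cdot)_y$, let $\pi_n(x)=y$ if $v_\CC(x)_y\ge n$, and $\pi_n(x)=y'$ otherwise. On a CKC that meets both cells, $v_\CC(\cdot)_y$ takes two consecutive values, the higher one on $y$. On any other CKC it is constant. So the $\pi_n$ form a sampling representation.

\heading{Part (ii).}
Let $k=3$. Take one group of four samples, and accept if two of them coincide. Every $\tau\in\T_3$ passes, so dominance holds in the environment of Section~\ref{ap:embed}.

Suppose a sampling representation exists. The lines on which $\pi_j$ is nonconstant form a balanced set, with potential $e_{\pi_j(x)}-e_{\pi_j(x^0)}$. By Lemma~\ref{le:balanced}, each variable $w$ receives a single value $j$ in this way, and these values satisfy the constraints. Two directions $w\ne w'$ of one cube cannot receive the same $j$, since then $x(w)=\pi_j(x)=x(w')$ throughout the cube. So the dummies have distinct values, and so do the four samples. This contradicts Lemma~\ref{le:sound}.

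\heading{Part (iii).}
Index the $F_2$-cells by the eight vertices and six faces of $\{0,1\}^3$. For a vertex $u$, let $\phi_i(u)$ be the face on which the $i$th coordinate equals $u_i$. Call $u$ even or odd according to the sum of its coordinates. Each cell of the player has two states. We draw it as an edge between their $F_1$-cells, labeled by their $F_2$-cells.

Join two $F_1$-cells $x,x'$ by three internally disjoint paths of eight edges. Path $i$ has first the four edges $u\to\phi_i(u)$ with $u$ even, and then the four edges $\phi_i(u')\to u'$ with $u'$ odd. Let the three paths begin with three different even vertices.

A simple loop is the union of two paths, say $i$ and $j$. For even $u$, obtain $u'$ by flipping the remaining coordinate. Along path $i$, let $\pi_u$ take the values $u$, then $\phi_i(u)=\phi_i(u')$, and then $u'$, changing at the corresponding edges. Define it likewise along path $j$. These four maps form a sampling representation of the loop.

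Now let $B$ be balanced in the whole environment. Computing $v_B(x')-v_B(x)$ along each path shows two things. The sets $U$ and $U'$ of even and odd vertices whose edges lie in $B$ are the same on all three paths. Also, each face contains equally many members of $U$ and $U'$. Thus $|U|\ne1$, because otherwise an odd vertex would agree with an even vertex in every coordinate. A balanced reading therefore uses at most two signals on the edges of the four even vertices.

If \FRC\ held, then under $\sigma(\cdot\mid x)$ from Proposition~\ref{pr:single}(i), the readings of the three first edges would have laws $\tau(\cdot\mid u)$ for three different $u$. For $\tau$ near the identity matrix, they would be pairwise distinct with positive probability. So \FRC\ fails, and with it dominance. \qed

\subsection{The proof of Theorem~\ref{th:complexity}}\label{ap:complexity}

Part (i) follows from Proposition~\ref{pr:sampling}(i).

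\heading{Upper bounds.}
Local refinement can be checked directly. By Carath\'eodory's theorem, if Eq.~\eqref{eq:frc} has a nonnegative solution, then it has one that uses at most $k|\CC|$ readings. Condition (iii) of Theorem~\ref{th:main} is therefore a sentence of polynomial length over the reals: for every $\tau\in\T_k$, there exist $k|\CC|$ readings, potentials satisfying Eq.~\eqref{eq:potential} for their classes, and numbers satisfying Eq.~\eqref{eq:normal}. Real sentences with a fixed number of quantifier alternations are decidable in PSPACE (Basu, Pollack, and Roy, 2006, Remark~13.10).

Now fix $k$. The exponents in $m_c(C)$ are at most $|\Omega|+1$ in absolute value. Clear denominators in Eq.~\eqref{eq:frc} and use $k(k-1)$ free coordinates for $\tau$. Every minor of the augmented matrix is then an integer polynomial whose degree and coefficient length are polynomial in $|\Omega|$. By Carath\'eodory's theorem and Cramer's rule, the signs of these minors determine whether a nonnegative solution exists.

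If \FRC\ fails somewhere, then it fails on an open set. This set contains a point at which no minor vanishes, apart from those that vanish identically. So \FRC\ fails throughout a nonempty set defined by strict sign conditions on the minors and on the entries of $\tau$. A nonempty subset of $\R^n$ defined by strict integer polynomial inequalities, of degree at most $d$ and coefficient length at most $L$, contains a rational point of length $Ld^{O(n)}$ (Basu, Pollack, and Roy, 1996, Theorem~4.1.2). It thus suffices to verify that, for every rational $\tau\in\T_k$ of polynomial length, there exist at most $k|\CC|$ balanced readings for which the linear system is feasible. This is a $\Pi_2^p$ condition.

\heading{Hardness for fixed $k\ge3$.}
Consider a Boolean sentence $\forall a\,\exists b'\,\varphi(a,b')$, and read $a$ as an integer in $\{0,\dots,M\}$, where $M=2^n-1\ge1$. Form a moment problem with $b=(a,b')$, $\Psi=\varphi$, and two core samples with label $z$. Let $\eta,\eta'$ indicate that these samples equal $1$, and take
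\[
Z_1=a-M\eta,\qquad Z_2=-Z_1,\qquad Z_3=1+4M^2\eta\eta'-4a^2.
\]
With $\theta=\tau(1\mid z)$, the moment conditions say that $\E a=M\theta$ and $\operatorname{Var}a\le\frac14$.

If the sentence is true, randomized rounding of $M\theta$ solves the problem for every $\tau$. If it fails at $a_0$, choose $\theta\in(0,1)$ with $|M\theta-a_0|<\frac12$. Every admissible $a$ then satisfies $|a-M\theta|>\frac12$, so there is no solution. Lemma~\ref{le:moment} and Proposition~\ref{pr:embed} complete the reduction, with groups of size at most $k+4$.

\heading{Hardness for unrestricted $k$.}
Nonnegativity of quartic forms is known to be $\forall\R$-complete (see Bl\"aser, Dutta, and Jindal, 2025). We need small coefficients, so we include a proof. It uses the repeated-squaring device of Schaefer and \v{S}tefankovi\v{c} (2022, Lemma~2.7).

\begin{lemma}\label{le:quartic}
It is $\forall\R$-hard to decide whether a quartic form, with integer coefficients written in unary, is nonnegative.
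\end{lemma}

\begin{proof}
It is $\forall\R$-hard to decide that a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$, and $x_ix_j=1$ has no solution in $[\frac12,2]^n$ (Abrahamsen, Adamaszek, and Miltzow, 2022). Add the equations $(2x_i-1)(2-x_i)=w_i^2$, and let $p(x,w)$ be the sum of the squared residuals. Then $p$ has a real zero exactly when the system is solvable, and $p>1$ outside $[-3,3]^{2n}$. A positive minimum of an integer quartic on this box is at least $2^{-L2^{O(n)}}$, where $L$ bounds the coefficient length (Jeronimo, Perrucci, and Tsigaridas, 2013). So we can choose $m$, polynomial in the input size, such that either $p$ has a zero or $p\ge2^{-2^m}$ everywhere.

With the constant $t_0=\frac14$ and new variables $t_1,\dots,t_m,u$, put
\[
\tilde q=p+16\sum_{i=1}^m(t_i-t_{i-1}^2)^2+16\bigl(t_m^2+u^2-\tfrac14\bigr)^2-t_m^2.
\]
If $p$ has a zero, we can make the first three terms vanish with $t_m>0$, so $\tilde q$ takes a negative value.

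Conversely, suppose $\tilde q<0$ at some point. Then $t_m\ne0$ and $t_m^2<\frac14+\frac14|t_m|$, so $|t_m|<1$. Moreover, $|t_i|\le t_{i-1}^2+\frac14|t_m|$, which gives $2|t_i|\le\max\{(2t_{i-1})^2,|t_m|\}$. By induction, $2|t_i|\le\max\{2^{-2^i},|t_m|\}$. At $i=m$ this yields $|t_m|<2^{-2^m}$. Hence $p<t_m^2<2^{-2^m}$ at this point, and $p$ has a zero.

The polynomial $16\tilde q$ has integer coefficients of polynomial magnitude. Its homogenization of degree four is nonnegative exactly when $\tilde q$ is.
\end{proof}

Let $q$ be such a form in $n\ge2$ variables. Put $k=2n$ and $Y=\{1,\dots,k\}$. For $f\in\R^Y$, define
\[
P(f)=q(f_1-f_{n+1},\dots,f_n-f_{2n})+L\Bigl(\sum_{y}f_y\Bigr)^4,
\]
where the positive integer $L$ bounds the absolute values of the coefficients of the first term. Then $P$ has nonnegative integer coefficients, so it is a sum of $Lk^4$ monomials of degree four, counted with repetition. For each of them, take a separate group of four samples with the corresponding labels. Let $E_j$ be the event that the four samples of group $j$ coincide. Accept if at least $Lk$ of these events occur. This sampling problem has polynomial size.

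An experiment passes if and only if $\sum_j\Pr(E_j)\ge Lk$. Necessity follows by taking expectations. For sufficiency, wrap consecutive half-open intervals of lengths $\Pr(E_j)$ around a circle of length one. Every point is covered at least $Lk$ times. Draw a uniform point, and draw group $j$ conditional on $E_j$ or on its complement, according to whether the $j$th interval covers that point.

Let $h_s=(\tau(s\mid i)-\tau(s\mid n+i))_{i\le n}$. Then
\[
\sum_j\Pr(E_j)=\sum_{s\in S}P\bigl(\tau(s\mid\cdot)\bigr)=\sum_{s\in S}q(h_s)+L\sum_{s\in S}\Bigl(\sum_y\tau(s\mid y)\Bigr)^4.
\]
The $k$ inner sums average to one. So the last term is at least $Lk$, with equality when $\tau$ is doubly stochastic. If $q\ge0$, every $\tau$ therefore passes. If $q(h)<0$ for some $h$, take a small $\varepsilon>0$ and set
\[
\tau(1\mid i)=\tau(2\mid n+i)=\tfrac1k+\varepsilon h_i,\qquad
\tau(2\mid i)=\tau(1\mid n+i)=\tfrac1k-\varepsilon h_i,
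\]
with all other entries equal to $1/k$. This matrix is positive and doubly stochastic, and $\sum_j\Pr(E_j)=Lk+2q(2\varepsilon h)<Lk$. By Proposition~\ref{pr:embed}(iii), $F_1$ dominates $F_2$ in the associated environment exactly when $q$ is nonnegative. \qed

\end{document}
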